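# Worst-case complexity of three-term Hestenes–Stiefel methods with a constant descent magnitude and exact line search on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** The three-term conjugate gradient methods of Al-Baali, Narushima and Yabe (Comput Optim Appl 60:89–110, 2015) satisfy $g_k^Td_k=-\gamma_k\|g_k\|^2$, where the magnitude $\gamma_k$ is chosen by the user. We determine what a constant magnitude $\gamma$ costs on strictly convex quadratics with condition number $\kappa$. We assume the Hestenes–Stiefel parameter, the gradient as the third vector, exact line searches and the standard steepest descent start. For $\gamma=1$, the worst-case number of iterations per digit of accuracy has the classical order $\sqrt\kappa$. We prove that no other constant attains this order. For every positive $\gamma\notin\{1,2\}$ the order is $\kappa$, and six variables suffice for the lower bound. For $\gamma=2$ it lies between $(\kappa/\log\kappa)^{2/3}$ and $\kappa^{2/3}$, where the lower bound uses a dimension that grows with $\kappa$.

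**Keywords** Three-term conjugate gradient method · Sufficient descent condition · Iteration complexity · Lower bounds

## 1 Introduction

We study the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$ by line search iterations

$$x_{k+1}=x_k+\alpha_kd_k ,$$

and write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

A conjugate gradient direction need not point downhill after an inexact line search. The modifications in [3,11,14] remove this defect by enforcing $g_k^Td_k=-\|g_k\|^2$. Al-Baali, Narushima and Yabe [2] turned the size of this derivative into a parameter. When their third vector is $p_k=g_k$, the direction is

$$d_0=-g_0,\qquad d_k=-\gamma_kg_k+\beta_k\Big(I-\frac{g_kg_k^T}{\|g_k\|^2}\Big)d_{k-1}, \tag{1.1}$$

so that $g_k^Td_k=-\gamma_k\|g_k\|^2$ for $k\ge1$. Their global convergence theorem admits any sequence $\gamma_k$ in a compact subset of $(0,\infty)$, and it gives no rate. In their experiments the constant $1$ did clearly better than $0.5$ and $2$, and they left the choice of $\gamma_k$ for further study.

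We ask which rate can be added to their theorem when $\gamma_k\equiv\gamma$. We take the Hestenes–Stiefel parameter $\beta_k^{HS}=g_k^Ty_{k-1}/d_{k-1}^Ty_{k-1}$ [8], exact line searches, and

$$f(x)=\tfrac12x^TAx$$

with $A$ symmetric positive definite. Let $N_\gamma(\kappa,\epsilon)$ be the largest number of iterations needed to reach $f(x_k)\le\epsilon f(x_0)$, over all dimensions, all $x_0$ and all $A$ with condition number at most $\kappa$. The worst-case cost per digit is measured by

$$C_\gamma(\kappa)=\sup_{0<\epsilon\le1/2}\frac{N_\gamma(\kappa,\epsilon)}{\log(1/\epsilon)} .$$

For $\gamma=1$ the method is the linear conjugate gradient method, and $C_1(\kappa)$ has order $\sqrt\kappa$ [12,13]. We show that, for fixed $\gamma>0$,

$$\lim_{\kappa\to\infty}\frac{\log C_\gamma(\kappa)}{\log\kappa}=\begin{cases}1/2&\text{if }\gamma=1,\\ 2/3&\text{if }\gamma=2,\\ 1&\text{otherwise.}\end{cases}\tag{1.2}$$

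In particular, an arbitrarily small fixed departure from $\gamma=1$ gives the worst-case order of steepest descent.

The closest earlier results known to us are those of Crowder and Wolfe [5] and Powell [15]. They showed that the conjugate gradient method can converge only linearly on a quadratic if its first direction is not $-g_0$. Knyazev and Lashuk [9] showed that a varying preconditioner can reduce the method to the steepest descent rate. Das Gupta et al. [6] gave smooth strongly convex examples on which classical nonlinear variants do no better than steepest descent. In our setting the function is quadratic, the first direction is $-g_0$ and the formula is fixed, so slow behaviour has to be produced by $A$ and $x_0$ alone.

Section 2 collects identities for the method. Sections 3 and 4 give lower bounds of order $\kappa$ for $\gamma<1$ and for $\gamma>1$, $\gamma\ne2$. Section 5 treats $\gamma=2$ and completes the proof of (1.2).

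## 2 Three-term methods with a constant descent magnitude

An exact line search gives $g_k^Td_{k-1}=0$. Hence the five choices HS, LS, DL, HZ and DLS of [2] coincide, and our results cover all of them. On a quadratic, exact steps also satisfy the generalized strong Wolfe conditions of [2] for all admissible constants.

The product $\beta_k^{HS}d_{k-1}$ does not depend on the length of $d_{k-1}$. We may therefore divide (1.1) by $\gamma$, and from now on we use the notation

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\qquad \beta_k=\frac1\gamma\,\frac{g_k^TAd_{k-1}}{d_{k-1}^TAd_{k-1}} . \tag{2.1}$$

The truncation used in [2] may replace a negative $\beta_k$ by $\vartheta_k\beta_k$ with $\vartheta_k\in[0,1]$. Our bounds hold with or without it: Lemma 2 below allows for it, and $\beta_k\ge0$ in all other runs that we analyse.

Let $\mu$ and $L$ be the extreme eigenvalues of $A$, let $\|x\|_A^2=x^TAx$, and put

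$$c=\gamma-1,\qquad E_k=\|x_k\|_A^2,\qquad r_k=\|g_k\|^2,\qquad \delta_k=\|s_k\|_A^2 .$$

Since $g_k^Td_k=-r_k$ and $g_{k+1}^Td_k=0$, we have

$$d_k^TAd_k=r_k/\alpha_k,\qquad \delta_k=\alpha_kr_k=E_k-E_{k+1},\qquad x_k^TAx_{k+1}=E_{k+1}. \tag{2.2}$$

We set $b_0=0$ and, for $k\ge1$,

$$b_k=\frac{\beta_k^2\,d_{k-1}^TAd_{k-1}}{r_k},\qquad w_k=\frac{r_k}{\delta_{k-1}},\qquad \rho_k=\frac{\beta_kr_{k-1}}{r_k}.$$

**Lemma 1** *As long as the gradients in the denominators are nonzero, method (2.1) satisfies*

$$\frac{g_k^TAg_k}{r_k}=\frac1{\alpha_k}+(2\gamma-1)b_k\ \ge\ \gamma^2b_k, \tag{2.3}$$

$$g_{k+1}^Tg_k=-c\,b_k\delta_k, \tag{2.4}$$

$$\gamma\rho_{k+1}=1-\frac{g_{k+1}^Tg_k}{r_{k+1}}=1+\frac{c\,b_k}{w_{k+1}},\qquad b_{k+1}=\rho_{k+1}^2w_{k+1}. \tag{2.5}$$

*Here $d_{k-1}$ may be any nonzero vector orthogonal to $g_k$.*

*Proof* By (2.1), $\beta_kg_k^TAd_{k-1}=\gamma b_kr_k$. Expanding $d_k^TAd_k$ gives the equality in (2.3), and the Cauchy–Schwarz inequality for the $A$-inner product gives the inequality. Next,

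$$g_k^TAd_k=-g_k^TAg_k+\gamma b_kr_k=-r_k/\alpha_k-c\,b_kr_k ,$$

and (2.4) follows from $g_{k+1}=g_k+\alpha_kAd_k$. Finally, $\gamma\beta_{k+1}=g_{k+1}^Ty_k/r_k$, which together with (2.2) and (2.4) yields (2.5). □

For $\gamma>1$, (2.5) shows that every $\beta_k$ is positive, so the truncation never acts. In this case $b_k>0$ also implies $g_{k+1}\ne0$ and $b_{k+1}>0$.

The next lemma extends the comparison with steepest descent made in [5].

**Lemma 2** *With or without truncation, $E_{k+1}\le(1-\min\{1,\gamma^2\}\mu/L)E_k$.*

*Proof* For $k\ge1$, the vector $-d_k$ is obtained from $g_k$ by multiplying its $A$-orthogonal projection on $d_{k-1}$ by $1-\vartheta_k/\gamma$, where $\vartheta_k\in[0,1]$. Hence $\|d_k\|_A\le\max\{1,1/\gamma\}\|g_k\|_A$, and this also holds for $k=0$. Therefore

$$\delta_k=r_k^2/\|d_k\|_A^2\ge\min\{1,\gamma^2\}\,r_k/L .$$

It remains to use $r_k\ge\mu E_k$. □

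## 3 A lower bound for $\gamma<1$

For $\gamma<1$, relation (2.5) allows $\beta_k$ to vanish. We construct a run that restarts itself after every third step, having made almost no progress. The eigenvalues are placed on level sets of the residual polynomial. This idea comes from the study of restarted conjugate gradients by Forsythe [7]; see also [4].

**Theorem 1** *Let $0<\gamma<1$. There is a constant $M=M(\gamma)$ with the following property. For every $q<1$ sufficiently close to $1$, there are a positive definite matrix $A$ of order $6$ with condition number at most $M/(1-q)$ and a point $x_0\neq0$ such that $\beta_k\ge0$ for all $k$ and*

$$E_{3j}=q^{2j}E_0\qquad(j\ge0).$$

*Proof* We prescribe the coefficients of three steps and then find a problem that produces them.

Let $\rho>0$ be small, $q\in[1/2,1]$ and $u\in[1/4,3/4]$. Put

$$\chi=1-\gamma\rho,\qquad R=\frac{2\gamma\chi q^2}{(1-\gamma)^2\rho^2},\qquad a=\frac{2-\gamma}{2-2\gamma},$$

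$$(r_0,r_1,r_2,r_3)=(1,R,uR,q^2),\qquad (\delta_0,\delta_1,\delta_2)=\Big(1,\frac{\gamma^2\chi u}{1-\gamma},\frac\gamma2\Big),$$

$$\alpha_j=\delta_j/r_j,\qquad(\beta_1,\beta_2,\beta_3)=(R/\gamma,\ \rho u,\ 0).$$

Then $(\rho_1,\rho_2,\rho_3)=(1/\gamma,\rho,0)$. With $b_0=0$, $w_j=r_j/\delta_{j-1}$ and $b_j=\rho_j^2w_j$, substitution gives

$$\gamma\rho_{j+1}=1+c\,b_j/w_{j+1}\qquad(j=0,1,2). \tag{3.1}$$

Define polynomials in $\lambda$ by

$$P_0=Q_0=1,\qquad P_{j+1}=P_j-\alpha_j\lambda Q_j,\qquad Q_j=P_j+\beta_jQ_{j-1}.$$

The products $P_0^2,\ P_1Q_0,\ P_1^2,\ P_2Q_1,\ P_2^2,\ P_3Q_2,\ P_3^2$ have degrees $0,\dots,6$. Hence there is a unique linear functional $\mathcal L$ on polynomials of degree at most $6$ such that

$$\mathcal L(P_j^2)=r_j\quad(0\le j\le3),\qquad \mathcal L(P_{j+1}Q_j)=0\quad(0\le j\le2).$$

The equalities in Lemma 1 do not use positivity of the inner product. They therefore apply to the symmetric form $\mathcal L(PQ)$, with $g_j=P_j$, $d_j=-Q_j$ and $A$ acting as multiplication by $\lambda$. By induction, (3.1) shows that $\beta_1,\beta_2,\beta_3$ are the values that (2.1) produces for this form, and that

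$$\mathcal L(P_1)=0,\qquad \mathcal L(P_2P_1)=\chi uR,\qquad \mathcal L(P_3P_2)=q^2 .$$

From $\mathcal L(P_2Q_1)=0$ we get $\mathcal L(P_2)=-\gamma\chi u$. Since $\lambda=P_0-P_1$, we have $P_3=P_2-\alpha_2(P_0-P_1)Q_2$, and so

$$\mathcal L(P_3)=-\gamma\chi u+\frac\gamma2\Big(\chi+\frac{\gamma\chi}R-\frac{(1-\gamma)\rho}\gamma\Big).$$

The condition $\mathcal L(P_3Q_2)=0$ shows that $\mathcal L(P_3P_1)=1/a$ if and only if

$$\mathcal L(P_3)+\frac{\gamma}{aR}+\frac{\gamma q^2}{\rho Ru}=0 .$$

The left side equals $\gamma(1/2-u)+O(\rho)$, uniformly in $u$ and $q$. By the intermediate value theorem it has a zero $u=1/2+O(\rho)$. We use this value of $u$, so that $\mathcal L(P_3P_1)=1/a$ and $\mathcal L(P_3)=O(\rho)$.

Now let $(\rho,q)\to(0,1)$, and put $t'=1/\gamma$ and $t''=(2-\gamma)/\gamma^2>t'$. The recurrences show that, coefficient by coefficient,

$$P_2(\lambda)\to1-a\lambda,\qquad P_3(\lambda)\to1-a\lambda,$$

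$$\frac{P_2(Rt)}R\to-at\Big(1-\frac t{t''}\Big),\qquad \frac{P_3(Rt)}R\to-at\Big(1-\frac t{t''}\Big)\Big(1-\frac t{t'}\Big).$$

Thus each of the equations $P_3=\pm q$ eventually has three simple real roots,

$$\frac{1\mp1}a+o(1),\qquad R(t'+o(1)),\qquad R(t''+o(1)). \tag{3.2}$$

Because $\mathcal L(P_3^2-q^2)=0$, the functional $\mathcal L$ is a weighted sum of evaluations at these six points.

We claim that the weights are positive. Fix a sign. Let $\nu$ be the weight of the first root in (3.2), and let $\nu',\nu''$ be the weights of the other two, each multiplied by its root. The polynomial $\frac12(1\pm P_3/q)$ equals $1$ at these three roots and $0$ at the remaining three. Applying $\mathcal L$ to its products with $P_0,P_1,P_2$ gives a linear system for $(\nu,\nu',\nu'')$ that converges to

$$\nu=\frac12,\qquad \Big(1-\frac{1\mp1}a\Big)\nu-\nu'-\nu''=\pm\frac1{2a},\qquad \pm\nu-\nu'=-\frac\gamma4\pm\frac12 .$$

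This system is nonsingular, and for both signs its solution is

$$\nu=\frac12,\qquad\nu'=\frac\gamma4,\qquad\nu''=\frac{\gamma^2}{4(2-\gamma)} .$$

The claim follows for $(\rho,q)$ near $(0,1)$.

Fix a sufficiently small $\rho$, and let $q<1$ be close to $1$. Five of the roots stay in a compact subset of $(0,\infty)$. Since $P_3(0)=1$ and $P_3'$ is close to $-a$ near $0$, the sixth is at least $(1-q)/(2a)$. Let $A$ be the diagonal matrix of the roots, and let the entries of $g_0=Ax_0$ be the square roots of the weights. The condition number is at most $M/(1-q)$.

On this problem the method generates $g_j=P_j(A)g_0$ for $j\le3$, and $d_3=-g_3$. Since $P_3(A)$ is $q$ times a diagonal matrix of signs, the same three steps repeat indefinitely. □

## 4 Lower bounds for $\gamma>1$, $\gamma\ne2$

We begin with two variables. The next lemma is an analogue of Akaike's two-cycle for steepest descent [1].

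**Lemma 3** *Let $\gamma>1$, $\kappa>1$ and $A=\operatorname{diag}(1,\kappa)$, and suppose that $x_0$ has no zero coordinate. Let $p\in(0,\min\{1,c\})$ be the root of*

$$(1+p)(c+p)=\kappa(1-p)(c-p). \tag{4.1}$$

*The absolute slopes $t_k$ of the directions $d_k$ satisfy $t_k=F(t_{k-1})$, where $F:(0,\infty)\to(0,\infty)$ has a fixed point $t^*$ and $|tF'(t)/F(t)|<1$ for all $t$. Moreover,*

$$t_k\to t^*,\qquad E_{k+1}/E_k\to p^2,\qquad \rho_k\to1/c,$$

*uniformly on compact sets of such starting points.*

*Proof* We have $g_1\ne0$, so $b_1>0$ and the run is infinite. If $d_{k-1}$ is parallel to $(1,t)$, then $g_k$ is parallel to $(-t,1)$. By (2.1), $d_k$ is then parallel to $(1,-F(t))$, where

$$F(t)=\frac{\gamma+(c\kappa+1)t^2}{t(\kappa+c+\gamma\kappa t^2)} .$$

Differentiation gives

$$\frac{tF'(t)}{F(t)}=-1+2\Big[\frac{(c\kappa+1)t^2}{\gamma+(c\kappa+1)t^2}-\frac{\gamma\kappa t^2}{\kappa+c+\gamma\kappa t^2}\Big].$$

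The bracket lies in $(0,1)$, because $(c\kappa+1)(\kappa+c)-\gamma^2\kappa=c(\kappa-1)^2>0$.

The equation $F(t)=t$ reads $\gamma(\kappa t^2-t^{-2})=(c-1)(\kappa-1)$. By (4.1), it is solved by

$$t^{*2}=\frac{1+p}{\kappa(1-p)}=\frac{c-p}{c+p}.$$

In the variable $\log t$, the map is a contraction on each compact interval centred at $\log t^*$. Hence $t_k\to t^*$, with the stated uniformity.

Both $E_{k+1}/E_k$ and $\rho_{k+1}$ are continuous functions of $t_{k-1}$, so it suffices to evaluate them at $t^*$. There, consecutive directions are parallel to $(1,\pm t^*)$. By (2.2), $\sqrt{E_{k+1}/E_k}$ is the cosine of the $A$-angle between $x_k$ and $x_{k+1}$. These vectors are $A$-orthogonal to the two directions, so the cosine is $(\kappa t^{*2}-1)/(\kappa t^{*2}+1)=p$.

By symmetry, $r_{k+1}=p^2r_k$. The Euclidean cosine between $g_k$ and $g_{k+1}$ is negative by (2.4), and its modulus is $(1-t^{*2})/(1+t^{*2})=p/c$. Thus (2.5) gives $\gamma\rho_{k+1}=1+1/c$, that is, $\rho_{k+1}=1/c$. □

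For $c>1$, equation (4.1) gives the following result at once.

**Theorem 2** *Let $\gamma>2$, $\kappa>1$ and $A=\operatorname{diag}(1,\kappa)$. From every $x_0$ with no zero coordinate,*

$$\lim_{k\to\infty}E_k^{1/(2k)}=p\ge1-\frac{2\gamma}{(\gamma-2)\kappa}.$$

In the rest of this section $1<\gamma<2$, so that $0<c<1$. Planar runs are now fast, since $p<c$ for every $\kappa$. However, $\rho_k\to1/c>1$, and we show that this makes them unstable in three variables. The slow regime that replaces them rotates in a nearly double eigenspace. Rotation in a double eigenspace also underlies the example in [5], where it is imposed through the first direction.

Fix $\kappa\ge1/c^2$ and, for small $\eta\ge0$, let

$$A_\eta=\operatorname{diag}(1,1+\eta,\kappa).$$

Let $q\in(0,1)$ be the unique root of

$$(1+q)^2=\kappa(1-q)(1-cq). \tag{4.2}$$

It satisfies $q\ge1-4/((2-\gamma)\kappa)$.

Write $x\wedge y=x^{(1)}y^{(2)}-x^{(2)}y^{(1)}$, where superscripts denote coordinates, and define

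$$J_k=\frac{x_k\wedge d_k}{r_k},\qquad \Psi_k=|J_k|^{1-c}\,b_k^{\,c}.$$

From (2.1) and $x_{k+1}\wedge d_k=x_k\wedge d_k$ we obtain

$$J_{k+1}=\rho_{k+1}J_k-\eta\,\frac{x_{k+1}^{(1)}x_{k+1}^{(2)}}{r_{k+1}} . \tag{4.3}$$

We call $z_k=(g_k/\|g_k\|,\ d_{k-1}/\|d_{k-1}\|)$ the state at iteration $k$. It belongs to the compact set $S$ of orthonormal pairs in $\mathbb R^3$, and an iteration can be started from any element of $S$. The quantities $b_k$, $J_k$, $\Psi_k$ and $E_{k+1}/E_k$ are continuous functions of $(z_k,\eta)$. Where $b_k>0$, so are $\rho_{k+1}$ and the next state $z_{k+1}=T_\eta(z_k)$.

Let $\Psi(z)$ denote the value of $\Psi_k$ for $z_k=z$ and $\eta=0$, and let $\Psi^*=\max_S\Psi$. This maximum is positive, because $\Psi(g,v)>0$ whenever $g^{(3)}v^{(3)}(g\wedge v)\ne0$.

**Lemma 4** *Let $\eta=0$ and $\Psi_k>0$. Then $\Psi_{k+1}\ge\Psi_k$. If $\Psi_{k+3}=\Psi_k$, then $\Psi_k=\Psi^*$ and $E_{k+3}=q^6E_k$.*

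*Proof* By (2.5) and the weighted arithmetic–geometric mean inequality,

$$\rho_{k+1}^{1+c}\ge(b_k/w_{k+1})^c=\rho_{k+1}^{2c}(b_k/b_{k+1})^c .$$

With (4.3), this gives $\Psi_{k+1}\ge\Psi_k$. Equality forces $w_{k+1}=b_k$, and then $b_{k+1}=b_k$.

Suppose that $\Psi_{k+3}=\Psi_k$, and put $h=1/b_k$ and $\xi_j=E_j/r_j$. For $j=k+1,k+2,k+3$ we have $w_j=b_j=1/h$, and hence $E_{j-1}=(h+\xi_j)r_j$. Take $j\in\{k+1,k+2\}$ and write $\xi=\xi_j$, $\xi'=\xi_{j+1}$. Then

$$\frac{r_j}{r_{j+1}}=\frac{h+\xi'}\xi,\qquad \delta_j=hr_{j+1},\qquad g_j^Tg_{j+1}=-cr_{j+1}. \tag{4.4}$$

The matrix $A_0^2-A_0$ has rank one, so the Gram determinant of $x_j,x_{j+1}$ with respect to it vanishes. By (2.2) and (4.4), this means

$$(h+\xi')(1-\xi)(1-\xi')=\xi(c+\xi')^2 . \tag{4.5}$$

Next, $(A_0-I)(A_0-\kappa I)=0$ gives $g_j^TA_0g_j/r_j=\kappa+1-\kappa\xi$. Hence (2.3) becomes

$$\xi'+(2c+1)\xi=h(1-\xi)(\kappa\xi-1). \tag{4.6}$$

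Rewrite (4.6) as $h\kappa\xi(1-\xi)=(1-\xi)(h+\xi')+\xi(\xi'+2c+1)$, multiply by $1-\xi'$ and use (4.5). The result is

$$h\kappa(1-\xi)(1-\xi')=\gamma^2 . \tag{4.7}$$

It follows that $\xi_{k+3}=\xi_{k+1}$. Thus (4.5) and (4.6) hold for the pair $\xi_{k+1},\xi_{k+2}$ in both orders. If these numbers were different, subtraction would give

$$\xi+\xi'=1+c^2,\qquad 2c=h\big(\kappa+1-\kappa(\xi+\xi')\big)=h(1-\kappa c^2)\le0,$$

which is impossible.

So the three numbers $\xi_j$ have a common value $\xi$, and the three ratios $E_j/E_{j-1}$ equal $\hat q^2$, where $\hat q=\sqrt{\xi/(h+\xi)}$. Equation (4.5) reads $1-\xi=\hat q(c+\xi)$, whence

$$\xi=\frac{1-c\hat q}{1+\hat q},\qquad h=\frac{(1-\hat q)(1-c\hat q)}{\hat q^2}.$$

Now (4.7) reduces to (4.2), so $\hat q=q$. In particular, $h$ and $\xi$ are uniquely determined.

The Gram determinant of $x_{k+1},x_{k+2}$ with respect to $\kappa A_0-A_0^2=(\kappa-1)\operatorname{diag}(1,1,0)$ equals $(\kappa-1)^2\delta_{k+1}^2J_{k+1}^2$. By (2.2) and (4.4), the entries of this Gram matrix divided by $\delta_{k+1}$ are determined by $h$ and $\xi$. Thus $\Psi_k=\Psi_{k+1}$ has only one possible value. A run started at a maximizer of $\Psi$ has constant $\Psi$, so this value is $\Psi^*$. □

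The second half of the next proof is a perturbed form of LaSalle's invariance argument [10].

**Theorem 3** *Let $1<\gamma<2$, $\kappa\ge(\gamma-1)^{-2}$ and $0<\bar q<q$, with $q$ given by (4.2). Let $X\subset\mathbb R^3$ be a compact set of points with no zero coordinate. For all sufficiently small $\eta>0$, the run of (2.1) with $A=A_\eta$ from any $x_0\in X$ satisfies*

$$\liminf_{k\to\infty}E_k^{1/(2k)}\ge\bar q .$$

*Proof* We first show that $\Psi_k$ reaches a positive level that does not depend on $\eta$.

Let $t(v)=|v^{(3)}|/\|(v^{(1)},v^{(2)})\|$. For $\eta=0$, a state with $b_k>0$ and $J_k=0$ lies in a plane containing the third axis. We call such a state planar, and Lemma 3 applies to it. Fix $\bar\rho\in(1,1/c)$. By Lemma 3, there are a compact interval $\mathcal I$ around $t^*$ and a number $\underline b>0$ with two properties:

- $F$ maps $\mathcal I$ into its interior;
- every planar state with $t(d_{k-1})\in\mathcal I$ has $b_k>\underline b$ and $\rho_{k+1}>\bar\rho$.

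Consequently there is $\theta>0$ such that, for $0\le\eta\le\theta$,

$$t(d_{k-1})\in\mathcal I,\ \ b_k\ge\underline b,\ \ |J_k|\le\theta\quad\Longrightarrow\quad t(d_k)\in\mathcal I,\ \ b_{k+1}\ge\underline b,\ \ \rho_{k+1}\ge\bar\rho . \tag{4.8}$$

Indeed, counterexamples with $\theta\to0$ would accumulate at a planar state that violates one of the two properties.

For a run with $d_0=-g_0$, relation (4.3) gives $J_k=-\eta K_k$, where

$$K_0=\frac{x_0^{(1)}x_0^{(2)}}{r_0},\qquad K_{k+1}=\rho_{k+1}K_k+\frac{x_{k+1}^{(1)}x_{k+1}^{(2)}}{r_{k+1}} .$$

For $\eta=0$ the run is planar and the products $x_k^{(1)}x_k^{(2)}$ all have the same sign. Since $\rho_k\to1/c>1$, we get $|K_k|\to\infty$ uniformly on $X$. Choose $k_0$ such that, for $\eta=0$ and all $x_0\in X$,

$$t(d_{k_0-1})\in\operatorname{int}\mathcal I,\qquad b_{k_0}>\underline b,\qquad |K_{k_0}|>1/(\bar\rho-1).$$

By continuity, these conditions persist for small $\eta>0$.

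From iteration $k_0$ on, as long as $|J_k|\le\theta$, implication (4.8) and $\|x_{k+1}\|\le\|g_{k+1}\|$ give $|K_{k+1}|\ge\bar\rho|K_k|-1$. So $|K_k|-1/(\bar\rho-1)$ grows geometrically. There is therefore a first $k\ge k_0$ with $|J_k|>\theta$, and at this index $\Psi_k\ge\theta^{1-c}\underline b^{\,c}$. By uniform continuity in $\eta$, there is a fixed $\psi\in(0,\Psi^*)$ such that, for all small $\eta>0$, every run from $X$ enters the compact set

$$S'=\{z\in S:\Psi(z)\ge\psi\}.$$

By Lemma 4 and compactness, we can choose $\psi'\in(\psi,\Psi^*)$ so that $E_{k+3}>\bar q^{\,6}E_k$ whenever $\Psi(z_k)\ge\psi'$ and $\eta$ is small. Lemma 4 also shows that the continuous function $\Psi\circ T_0^3-\min\{\Psi,\psi'\}$ is positive on $S'$. Hence there is $\Delta>0$ such that, for small $\eta$,

$$\Psi\circ T_\eta^3\ge\min\{\Psi,\psi'\}+\Delta\quad\text{on }S'.$$

Observed at every third iteration, the run thus stays in $S'$, enters $\{\Psi\ge\psi'\}$ and remains there. This proves the theorem. □

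## 5 Complexity analysis for $\gamma=2$

Let $\gamma=2$ and put $a_k=\alpha_kb_k$. Lemma 1 gives

$$0\le a_k\le1,\qquad g_{k+1}^Tg_k=-a_kr_k,\qquad \frac{b_k}{w_{k+1}}=\frac{a_kr_k}{r_{k+1}}, \tag{5.1}$$

$$4b_{k+1}-4b_k=\frac{(w_{k+1}-b_k)^2}{w_{k+1}},\qquad w_{k+1}\le4b_{k+1}\le L . \tag{5.2}$$

Thus $b_k$ is nondecreasing, like the variance in Akaike's analysis [1]. By (2.5),

$$\frac{b_{k-1}}{b_k}=1-\Big(\frac1{\rho_k}-1\Big)^2,\qquad \log\frac{w_k}{b_k}=2\log\frac1{\rho_k}\le2\Big(\frac1{\rho_k}-1\Big).$$

The first identity gives $(1/\rho_k-1)^2\le\log(b_k/b_{k-1})$. The Cauchy–Schwarz inequality then yields

$$\sum_{k=i+1}^j\log\frac{w_k}{b_k}\le2\sqrt{(j-i)\log(b_j/b_i)}\qquad(1\le i\le j). \tag{5.3}$$

All implied constants in this section are absolute.

**Theorem 4** *Let $\gamma=2$ and $\kappa=L/\mu$. If $E_{m+N}>E_m/2$, then $N=O(\kappa^{2/3})$.*

*Proof* By (5.1) and (2.2),

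$$r_{k+1}-a_k^2r_k=\|g_{k+1}+a_kg_k\|^2\ge\mu\|x_{k+1}+a_kx_k\|_A^2\ge\mu E_{k+1}. \tag{5.4}$$

Divide by $r_{k+1}$, and use (5.1) and $1-u\le-\log u$. For $k\ge1$ this gives

$$\frac{\mu E_{k+1}}{r_{k+1}}\le\log\frac{r_k}{r_{k+1}}+2\log\frac{w_{k+1}}{b_k}. \tag{5.5}$$

For $B>0$, the indices $k\in(m,m+N]$ with $B/2<b_k\le B$ form an interval. Suppose that it is $\{i,\dots,j\}$ with $T=j-i\ge1$, and sum (5.5) over $i\le k<j$.

Since $r_{k+1}\le4B\delta_k$, the numbers $r_{k+1}$ sum to at most $4BE_m$. By the Cauchy–Schwarz inequality, the summed left side is therefore at least $\mu T^2/(8B)$. Since $r_i/r_j\le2\kappa$ and $b_j/b_i\le2$, inequality (5.3) bounds the summed right side by $\log(8\kappa)+4\sqrt T$. Hence

$$T=O\Big(\sqrt{(B/\mu)\log(8\kappa)}+(B/\mu)^{2/3}\Big).$$

For $m<k\le m+N$ we have $4b_k\ge w_k\ge\mu E_k/\delta_{k-1}\ge\mu$. So only $O(\log 2\kappa)$ of the values $B=2^{-l}L$, $l\ge0$, give nonempty intervals. Summing over them gives

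$$N=O\big(\log2\kappa+\sqrt{\kappa\log8\kappa}+\kappa^{2/3}\big)=O(\kappa^{2/3}).\qquad □$$

For the lower bound we use a tridiagonal matrix, which reveals one coordinate per iteration as in the classical construction [12]. That property alone cannot give more than order $\sqrt\kappa$. We therefore let the couplings increase slowly along the diagonal. This forces $b_k$ to increase with them, which in turn keeps the steps short.

Let $N$ be large, $N^{-2}\le\mu\le N^{-3/2}$, $\omega=1-N^{-1/2}$ and $\tau_j=1+j/N$. On $\mathbb R^{N+1}$, with coordinates numbered $0,\dots,N$, define $A$ and $x_0$ by

$$x^TAx=\mu\|x\|^2+\sum_{j=0}^{N-1}\tau_j\big(\omega x^{(j)}-x^{(j+1)}\big)^2,\qquad Ax_0=(1,0,\dots,0)^T. \tag{5.6}$$

The smallest eigenvalue of $A$ is $\mu$, and the largest is at most $9$.

**Lemma 5** *There is an absolute constant $M\ge1$ with the following property. Let $\gamma=2$, let $N$ be sufficiently large, and consider problem (5.6). If $1\le m\le N$ and $E_{m-1}>E_0/2$, then*

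$$\|x_m-x_0\|^2\le M E_0\,N^{3/2}\log N .$$

*Proof* By induction, $g_k$ and $d_k$ are supported on the coordinates $0,\dots,k$, and

$$g_k^{(k)}=\prod_{j<k}\alpha_j\omega\tau_j\ne0\qquad(k\le N). \tag{5.7}$$

In particular, $4b_1=w_1=\omega^2/(\mu+\omega^2)\ge1/2$. Thus $1/8\le b_k\le9/4$ and $\alpha_k\le8$ for $k\ge1$. Also $\alpha_0=1/(\mu+\omega^2)\le8$. Moreover,

$$r_k\le9E_0\quad(k\le m),\qquad r_k\ge\mu E_0/2\ge\mu/18\quad(k<m). \tag{5.8}$$

Put $\Lambda_k=\mu+4\tau_{k+1}$. For $k<N$, the principal submatrix of $A$ on the coordinates $0,\dots,k+1$ has norm at most $\Lambda_k$. Hence

$$g_{k+1}^TAg_{k+1}\le\Lambda_kr_{k+1},\qquad \|As_k\|^2\le\Lambda_k\delta_k . \tag{5.9}$$

For $1\le k\le N$ define

$$H_k=\Lambda_k-4b_k,\qquad\theta_k=\frac4{NH_k}.$$

By (2.3) and (5.9), $4b_k\le\Lambda_{k-1}$. So $4/N\le H_k\le9$ and $0<\theta_k\le1$.

We first show that $H_k$ is small on average. Let $l=m-1$. We have $r_l=\prod_{j<l}\alpha_jw_{j+1}$, and $r_l$ is at least the square of (5.7) with $k=l$. Therefore

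$$\sum_{j<l}\log\frac{\omega\tau_j}{w_{j+1}}\le-\frac12\log r_l=O(\log N).$$

Furthermore, $\log(\Lambda_{j+1}/(4\omega\tau_j))=O(N^{-1/2})$. By (5.3) and $w_1=4b_1$, we also have $\sum_{k=1}^l\log(w_k/b_k)\le O(\sqrt N)$. Adding these estimates gives $\sum_{k=1}^l\log(\Lambda_k/(4b_k))=O(\sqrt N)$. Since $H_k\le\Lambda_k\log(\Lambda_k/(4b_k))$ and $H_m\le9$, we conclude that

$$\sum_{k=1}^m\frac1{\theta_k}=\frac N4\sum_{k=1}^mH_k=O(N^{3/2}). \tag{5.10}$$

We next bound products of the numbers $a_k$. Fix $1\le k<m$ and write $b=b_k$, $w=w_{k+1}$. By (2.3), (2.4) and (5.9),

$$\frac1{\alpha_k}+3b\le\Lambda_k,\qquad w+\frac1{\alpha_k}+2b=\frac{\|y_k\|^2}{\delta_k}\le\Lambda_k .$$

We have $1/\alpha_k\ge b$ by (5.1), and $w/b\ge a_k$ by (5.1) and (5.4). It follows that

$$w-b\le H_k,\qquad \frac{b^2}w-b\le\frac1{\alpha_k}-b\le H_k .$$

Use the first of these inequalities if $w\ge b$, and the second if $w<b$. In either case (5.2) gives

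$$H_{k+1}-\frac4N=H_k-\frac{(w-b)^2}w\ge H_k\min\Big\{\frac bw,\frac wb\Big\}\ge H_k\,a_k^2\,\frac bw .$$

By (5.1), this says that

$$a_k^3H_kr_k\le(1-\theta_{k+1})H_{k+1}r_{k+1}.$$

Multiplying these inequalities and using (5.8), we obtain

$$(a_i\cdots a_{j-1})^3\le41N^3\exp\big(-(\theta_{i+1}+\dots+\theta_j)\big)\qquad(1\le i<j\le m). \tag{5.11}$$

Finally we estimate the step lengths. Put $\sigma_k=\|s_k\|^2/\delta_k$. From $\|d_k\|^2=r_k+\beta_k^2\|d_{k-1}\|^2$ we get $\sigma_k=\alpha_k+a_k\sigma_{k-1}$, with $\sigma_0=\alpha_0$. Hence

$$\sum_{k<m}\sigma_k\le8\sum_{1\le i\le j\le m}a_i\cdots a_{j-1},$$

where an empty product equals $1$.

Call a pair $i\le j$ near if $\theta_i+\dots+\theta_j\le9\log N$. By (5.11), every other pair has product at most $5N^{-2}$, so these pairs contribute $O(1)$ in total. Each near pair has product at most $1$. The number of near pairs is at most

$$\frac12\sum_{(i,j)\text{ near}}\Big(\frac{\theta_i}{\theta_j}+\frac{\theta_j}{\theta_i}\Big)\le9\log N\sum_{k=1}^m\frac1{\theta_k},$$

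because, with either index fixed, the values of $\theta$ at its near partners sum to at most $9\log N$.

Thus (5.10) gives $\sum_{k<m}\sigma_k=O(N^{3/2}\log N)$. The lemma follows from

$$\|x_m-x_0\|^2\le\Big(\sum_{k<m}\sqrt{\delta_k\sigma_k}\Big)^2\le E_0\sum_{k<m}\sigma_k .\qquad □$$

**Theorem 5** *Let $\gamma=2$. For every sufficiently large $N$, there are a positive definite matrix of order $N+1$ with condition number $O(N^{3/2}\log N)$ and a starting point such that $E_N>E_0/2$.*

*Proof* Take (5.6) with $\mu=1/(100MN^{3/2}\log N)$, where $M$ is the constant of Lemma 5. The unit vector $v$ parallel to $(1,\omega,\dots,\omega^N)$ is an eigenvector for $\mu$, and $(v^Tg_0)^2\ge1-\omega^2\ge N^{-1/2}$. Its contribution to $E_0$ is

$$\mu(v^Tx_0)^2=(v^Tg_0)^2/\mu\ge100N .$$

Let $G$ be the $N\times(N+1)$ matrix with $(Gx)^{(j)}=\omega x^{(j)}-x^{(j+1)}$. Then $A-G^TG$ is positive semidefinite, and $\|G^Ty\|\ge(1-\omega)\|y\|$ for all $y$. So the other $N$ eigenvalues of $A$ are at least $1/N$, and together they contribute at most $N$ to $E_0$. Hence $\sqrt\mu\,|v^Tx_0|\ge0.9\sqrt{E_0}$.

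If $m\le N$ were the first index with $E_m\le E_0/2$, Lemma 5 would give

$$\sqrt{E_m}\ge\sqrt\mu\,|v^Tx_0|-\sqrt\mu\,\|x_m-x_0\|\ge0.8\sqrt{E_0},$$

a contradiction. □

We can now combine the four cases.

**Theorem 6** *Fix $\gamma>0$ with $\gamma\ne1$. Consider method (1.1) with $\gamma_k\equiv\gamma$, the Hestenes–Stiefel parameter (with or without the truncation of [2]) and exact line searches on strictly convex quadratics. There are positive constants $M_1,M_2$, depending only on $\gamma$, such that for all sufficiently large $\kappa$,*

$$M_1\kappa\le C_\gamma(\kappa)\le M_2\kappa\qquad\text{if }\gamma\ne2,$$

$$M_1(\kappa/\log\kappa)^{2/3}\le C_\gamma(\kappa)\le M_2\kappa^{2/3}\qquad\text{if }\gamma=2 .$$

*Proof* Let $\gamma\ne2$. The upper bound follows from Lemma 2. Theorems 1–3 provide a problem with condition number at most $\kappa$ on which $\liminf E_k^{1/k}\ge1-M'/\kappa$, where $M'$ depends only on $\gamma$. Taking $\epsilon=E_k/(2E_0)$ and letting $k\to\infty$ gives

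$$C_\gamma(\kappa)\ge\frac{-1}{\log(1-M'/\kappa)}\ge\frac{\kappa}{2M'} .$$

Let $\gamma=2$. Applying Theorem 4 a total of $\lceil\log_2(1/\epsilon)\rceil$ times gives the upper bound. Theorem 5, with $\epsilon=1/2$ and $N$ a small multiple of $(\kappa/\log\kappa)^{2/3}$, gives the lower bound. □

## 6 Conclusion

For the Hestenes–Stiefel-type methods of [2] with $p_k=g_k$ and exact line searches, $\gamma=1$ is the only constant magnitude that admits an $O(\sqrt\kappa\log(1/\epsilon))$ iteration bound on convex quadratics. The value $2$ has exponent $2/3$, and every other value has exponent $1$. This agrees with the ranking of constants reported in [2]. It also supports the design of the first sixteen adaptive choices proposed there, all of which return $\gamma_k=1$ after an exact line search.

Several questions remain open. For $\gamma=2$, the two bounds differ by a factor $(\log\kappa)^{2/3}$. For $1<\gamma<2$, our lower bound concerns $\epsilon\to0$, and we have not determined the cost at a fixed accuracy. The choice $p_k=y_{k-1}$, the Polak–Ribière parameters and nonconstant magnitudes are not covered by the analysis.

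## References

1. Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Stat. Math. **11**, 1–16 (1959)
2. Al-Baali, M., Narushima, Y., Yabe, H.: A family of three-term conjugate gradient methods with sufficient descent property for unconstrained optimization. Comput. Optim. Appl. **60**, 89–110 (2015)
3. Cheng, W.: A two-term PRP-based descent method. Numer. Funct. Anal. Optim. **28**, 1217–1230 (2007)
4. Colbrook, M.J., Stepaniants, G., Townsend, A.: A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics. arXiv:2609.04659 (2026)
5. Crowder, H.P., Wolfe, P.: Linear convergence of the conjugate gradient method. IBM J. Res. Dev. **16**, 431–433 (1972)
6. Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)
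7. Forsythe, G.E.: On the asymptotic directions of the $s$-dimensional optimum gradient method. Numer. Math. **11**, 57–76 (1968)
8. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Natl. Bur. Stand. **49**, 409–436 (1952)
9. Knyazev, A.V., Lashuk, I.: Steepest descent and conjugate gradient methods with variable preconditioning. SIAM J. Matrix Anal. Appl. **29**, 1267–1280 (2007)
10. LaSalle, J.P.: The Stability of Dynamical Systems. SIAM, Philadelphia (1976)
11. Narushima, Y., Yabe, H., Ford, J.A.: A three-term conjugate gradient method with sufficient descent property for unconstrained optimization. SIAM J. Optim. **21**, 212–230 (2011)
12. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
13. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
14. Zhang, L., Zhou, W., Li, D.H.: Some descent three-term conjugate gradient methods and their global convergence. Optim. Methods Softw. **22**, 697–711 (2007)
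15. Powell, M.J.D.: Some convergence properties of the conjugate gradient method. Math. Program. **11**, 42–49 (1976)
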